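# The Complexity of the Inverse Power Method with an Application to 1-Spectral Clustering in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 1-spectral clustering a given cut is improved to an eigenvector of the graph 1-Laplacian. The standard tool is the inverse power method of Hein and Bühler, who left its speed of convergence open. We prove that their method, unchanged, stops at an exact eigenvector after $O(n^3\log^2 n)$ steps on every connected graph with $n$ vertices, whatever the edge weights. For polynomially bounded integer weights the worst case is linear in $n$ up to logarithmic factors. We then give a randomized method which reaches an exact fixed point of the inverse power method, without worsening the initial cut, with polylogarithmically many maximum flows. It covers the normalized Cheeger cut and runs in almost-linear time for polynomially bounded weights. In contrast, finding any local minimizer of the underlying functional is NP-hard.

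## 1 Introduction

Balanced graph cuts have exact continuous formulations as nonlinear eigenproblems. The basic example is the Cheeger cut, whose optimal value is the second eigenvalue of the graph 1-Laplacian [9, 24]. Since this value is NP-hard to compute, the task solved in practice is a different one: given an initial vector, find a nonconstant eigenvector whose eigenvalue is at most the initial objective value. The bound on the eigenvalue is essential, because the indicator of any single vertex is already an eigenvector.

Hein and Bühler [9] introduced an inverse power method (IPM) for this task. They observed fast convergence but had no bound on it. Later work extended the method and described its accumulation points [10, 3, 13, 4]. Shao and Yang [22] prove finite termination for a variant built on a different functional, and the recent dual-norm power method [18] comes with convergence along a subsequence. For iterations that move from cut to cut one can count the possible objective values, but this gives bounds exponential in the bit length of the weights. To our knowledge no polynomial bound was known for weighted graphs, either for the IPM or for another method solving the same task.

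Our first result concerns the IPM itself. It stops at an exact eigenvector after $O(n^3\log^2 n)$ steps, independently of the weights (Theorem 3.1). The proof applies to every symmetric submodular cut function, and thus also to the total variation on hypergraphs [11]. For polynomially bounded integer weights the bound improves to $O(n\log^3 n)$, and there are sparse graphs which need $\Omega(n)$ steps.

Our second result is that the task can be solved with exponentially fewer flow computations. For a graph with $m$ edges and integer edge and vertex weights of total size $W$, we compute an exact fixed point of the IPM, no worse than the initial cut, with $O(\log^8W)$ maximum flows (Theorem 4.1). For polynomially bounded weights the running time is $m^{1+o(1)}$.

Finally, we show that eigenvectors cannot be replaced by local minimizers in these statements unless P = NP (Theorem 5.1).

## 2 The eigenproblem of the graph 1-Laplacian

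Let $V$ have $n\ge2$ elements. A set $S\subset V$ is *proper* if $S\neq\emptyset,V$. We write $\overline S=V\setminus S$ and $y(S)=\sum_{i\in S}y_i$.

Let $c$ be a submodular set function with $c(S)=c(\overline S)$, $c(\emptyset)=0$ and $c(S)>0$ for proper $S$. The main example is the cut function $c(S)=\sum_{i\in S,j\notin S}w_{ij}$ of a connected graph. The ratio Cheeger cut is
$$\mathrm{RCC}(S)=\frac{c(S)}{b(S)},\qquad b(S)=\min\{|S|,|\overline S|\}.$$

The *level sets* of $f\in\mathbb R^V$ are the proper sets of the form $\{f>t\}$. Put
$$R(f)=\int c(\{f>t\})\,dt,\qquad N(f)=\int b(\{f>t\})\,dt=\|f-\mathrm{median}(f)\mathbf 1\|_1,\qquad F=\frac RN .$$
For graphs, $R(f)=\frac12\sum_{i,j}w_{ij}|f_i-f_j|$. For nonconstant $f$, the value $F(f)$ is a weighted mean of RCC over the level sets of $f$. A nonzero $f$ is an *eigenvector* with eigenvalue $\lambda$ if
$$0\in\partial R(f)-\lambda\,\mathrm{sign}(f),\qquad\text{where } \mathrm{sign}(0)=[-1,1].$$

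We use two standard facts [2] about the base polytope
$$K=\{y : y(V)=0,\ y(S)\le c(S)\text{ for all }S\}.$$
First, $R(f)=\max_{y\in K}\langle y,f\rangle$. Second, $\partial R(f)$ is the set of maximizers, and these are the $y\in K$ with $y(S)=c(S)$ on all level sets of $f$.

## 3 The number of steps of the inverse power method

The following is Algorithm 3 of [9], run until no descent is possible. Any choice of median is allowed.

> **Algorithm 1** (IPM for the 1-Laplacian). Start with a nonconstant $f^0$ of median zero. For $k=0,1,\dots$:
> 1. Let $\lambda^k=F(f^k)$. Let $v^k_i=\mathrm{sign}(f_i^k)$ where $f^k_i\ne0$. On the remaining vertices let $v^k$ be the constant for which $v^k(V)=0$.
> 2. Compute $g^{k+1}\in\arg\min_{\|u\|_2\le1}\{R(u)-\lambda^k\langle u,v^k\rangle\}$. If the minimum is zero, stop and return $f^k$.
> 3. Let $f^{k+1}=g^{k+1}-\mathrm{median}(g^{k+1})\mathbf 1$.

A *step* is an iteration in which the algorithm does not stop.

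If the denominator were a fixed linear function, this would be Newton's method for a fractional program. Strongly polynomial bounds for discrete versions of that method are due to Radzik [21] and to Goemans, Gupta and Jaillet [7]. The iteration bound in [6] for a call of the cut improvement algorithm of Andersen and Lang [1] also concerns a fixed denominator. In Algorithm 1 the vector $v^k$ changes, and it depends on the signs of arbitrarily small entries of $f^k$. We show that such changes must be paid for by descent.

**Theorem 3.1.** *Algorithm 1 stops after $O(n^3\log^2n)$ steps and returns a nonconstant eigenvector with eigenvalue at most $F(f^0)$. If $c$ takes integer values bounded by $W$, it stops after $O(n\log n\,\log^2(nW))$ steps.*

**Theorem 3.2.** *For every odd $n\ge19$ there are a graph with $n$ vertices, $O(n)$ edges and integer weights at most $(n+1)^2$, and an initial vector, for which Algorithm 1 makes at least $\lfloor n/20\rfloor$ steps.*

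### 3.1 Proof of the upper bound

Let $\mathcal L_k$ be the family of level sets of $f^{k+1}$, and let $\Delta_k=\lambda^k-\lambda^{k+1}$. After termination we continue $\lambda^k$ as a constant sequence. Since $\|v^k\|_\infty\le1$ and $v^k(V)=0$, we have $v^k(S)\le b(S)$ for all $S$. Equality holds on the level sets of $f^k$, because $\langle v^k,f^k\rangle=N(f^k)$.

**Lemma 3.1.** *The algorithm stops at $f^k$ if and only if $\lambda^kv^k\in K$, and then $f^k$ is an eigenvector with eigenvalue $\lambda^k$. In every step $k$ the following hold.*

*(a) Each $S\in\mathcal L_k$ satisfies $c(S)<\lambda^kv^k(S)$ and maximizes $\lambda^kv^k-c$ among the sets of its cardinality.*

*(b) Some $S_k\in\mathcal L_k$ satisfies $\lambda^{k+1}\le \mathrm{RCC}(S_k)<\lambda^k$.*

*(c) $\lambda^kv^k(S)-c(S)\le\frac n2\Delta_k$ for all $S\subset V$. This also holds at termination.*

**Proof.** Let $y$ be the Euclidean projection of $\lambda^kv^k$ onto $K$, and let $x=\lambda^kv^k-y$. The optimality condition of the projection says that $y\in\partial R(x)$. For all $u$,
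$$R(u)-\lambda^k\langle u,v^k\rangle\ge-\langle u,x\rangle,$$
with equality for nonnegative multiples of $x$. So the inner minimum is $-\|x\|_2$.

If $x=0$, then $\lambda^kv^k\in K$ and $\langle\lambda^kv^k,f^k\rangle=R(f^k)$. Hence $\lambda^kv^k\in\partial R(f^k)$, so $f^k$ is an eigenvector, and (c) holds.

If $x\neq0$, then $g^{k+1}=x/\|x\|_2$. We have $\lambda^kv^k(S)-c(S)\le x(S)$ for all $S$, with equality on $\mathcal L_k$. A level set of $x$ maximizes $x(S)$ for its cardinality, and it has $x(S)>0$ because $x(V)=0$. This proves (a). Part (b) follows since $\lambda^{k+1}$ is a mean of RCC over $\mathcal L_k$. Finally,
$$\Delta_k\|x\|_1\ge\Delta_kN(x)=\lambda^kN(x)-R(x)\ge\lambda^k\langle v^k,x\rangle-R(x)=\|x\|_2^2\ge\|x\|_1^2/n .$$
Together with $x(S)\le\|x\|_1/2$ this gives (c). □

Define the *defect* of step $k$ as
$$\delta_k=\max_{S\in\mathcal L_k}\big(b(S)-v^k(S)\big).$$
The entries of $v^k$ have a common denominator at most $n$, so $\delta_k=0$ or $\delta_k\ge1/n$.

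For $S\in\mathcal L_k$ we have $v^{k+1}(S)=b(S)$. By (a) at index $k$ and (c) at index $k+1$,
$$\lambda^k\big(b(S)-v^k(S)\big)<\lambda^kb(S)-c(S)=\Delta_kb(S)+\lambda^{k+1}v^{k+1}(S)-c(S)\le\tfrac n2(\Delta_k+\Delta_{k+1}).$$
Thus a positive defect forces descent within two steps:
$$\lambda^k\delta_k\le\tfrac n2(\lambda^k-\lambda^{k+2}).\tag{1}$$

Let $P_k=\{v^k=1\}$, $Q_k=\{v^k=-1\}$, $p_k=n-2|P_k|$ and $q_k=n-2|Q_k|$. Either $p_k=q_k=0$, or $p_k,q_k\ge1$ and $v^k=(p_k-q_k)/(p_k+q_k)$ outside $P_k\cup Q_k$. We say that $P$ *grows* in step $k$ if $P_{k+1}\not\subset P_k$, and likewise for $Q$.

**Lemma 3.2.** *The sets with $v^k(S)=b(S)$ form the family $\mathcal T_k=\{S: S\subset P_k\text{ or }\overline S\subset Q_k\}$. We have $\delta_k=0$ if and only if neither $P$ nor $Q$ grows in step $k$. If $\delta_k\le1/8$ and $Q$ grows, then*
$$q_k\ge15p_k>0,\qquad q_{k+1}\ge(1-2\delta_k)q_k .$$
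*The same holds with the roles of $P,p$ and $Q,q$ exchanged.*

**Proof.** The difference $b(S)-v^k(S)$ equals $\sum_{i\in S}(1-v_i^k)$ if $|S|\le n/2$, and $\sum_{i\notin S}(1+v_i^k)$ if $|S|\ge n/2$. This gives the first claim.

As $v^{k+1}$ is a nondecreasing function of $f^{k+1}$, each of $P_{k+1}$ and $\overline{Q_{k+1}}$ belongs to $\mathcal L_k$ if it is proper. Hence
$$\sum_{i\in P_{k+1}}(1-v_i^k)\le\delta_k,\qquad\sum_{i\in Q_{k+1}}(1+v_i^k)\le\delta_k .$$
So $\delta_k=0$ excludes growth. Conversely, without growth we have $\mathcal L_k\subset\mathcal T_{k+1}\subset\mathcal T_k$, so $\delta_k=0$.

Now let $\delta_k\le1/8$ and suppose $Q$ grows. A vertex of $Q_{k+1}\setminus Q_k$ cannot lie in $P_k$, so it contributes $2p_k/(p_k+q_k)$ to the second sum, and $p_k\ge1$. Therefore $q_k\ge15p_k$. The number of such vertices is at most $\delta_k(p_k+q_k)/(2p_k)\le\delta_kq_k$. □

**Lemma 3.3.** *Let $\ell$ be the largest number of consecutive steps of defect zero. Then $\ell\le n-1$. If $c$ takes integer values bounded by $W$, then also $\ell=O(\log(nW))$.*

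**Proof.** For steps $k\le l$ in such a run, Lemma 3.2 gives $\mathcal L_l\subset\mathcal T_k$. If $k<l$ and $|S_k|=|S_l|$, then Lemma 3.1(a) yields $c(S_k)\le c(S_l)$. This contradicts
$$\mathrm{RCC}(S_l)<\lambda^l\le\lambda^{k+1}\le \mathrm{RCC}(S_k).$$
So the cardinalities $|S_k|$ are distinct, and $\ell\le n-1$.

For the second bound we use the product argument for Newton's method [21]. Put $N_k=N(g^{k+1})$. Since $g^{k+1}$ is a unit vector of mean zero, $1\le N_k\le\sqrt n$. If $k$ and $k+1$ are in the run, then $\langle v^k,g^{k+1}\rangle=N_k$ and $\langle v^k,g^{k+2}\rangle=N_{k+1}$. Comparing these two vectors in the inner problem of step $k$ gives
$$\Delta_kN_k\ge(\Delta_k+\Delta_{k+1})N_{k+1}\ge2\sqrt{\Delta_k\Delta_{k+1}}\,N_{k+1}.$$
Thus $\Delta_kN_k^2$ decreases by a factor of at least 4 per step. After $j$ steps of the run we have $\Delta_k\le nW4^{-j}$. On the other hand, by integrality,
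$$\Delta_k+\Delta_{k+1}\ge \mathrm{RCC}(S_k)-\mathrm{RCC}(S_{k+1})\ge4/n^2.$$
The bound follows. □

A *window* is an interval $[t,(1+\frac1{8n})t]$ with $t>0$.

**Lemma 3.4.** *The number of steps $k$ with $\lambda^k$ in a given window is $O((\ell+\log n)\log n)$.*

**Proof.** Discard the last two of these steps. By (1), the remaining ones satisfy $\sum_k\delta_k\le1/8$. Lemma 3.2 then gives $p_l\ge\frac34p_k$ and $q_l\ge\frac34q_k$ for any two of them with $k\le l$. It also shows that $P$ and $Q$ never grow in the same step.

If $Q$ grows in step $k$ and $P$ grows in a later step $l$, then
$$\max\{p_l,q_l\}=p_l\ge15q_l\ge11q_k=11\max\{p_k,q_k\}>0.$$
The same holds with $P$ and $Q$ exchanged. As these integers are at most $n$, the two kinds of growth alternate $O(\log n)$ times. So the steps split into $O(\log n)$ consecutive blocks, in each of which one of $P,Q$ never grows. It suffices to bound the length of a block by $O(\ell+\log n)$.

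Consider a block in which $P$ never grows. If $Q$ never grows either, the length is at most $\ell$. Otherwise let $l$ be the last step of the block in which $Q$ grows. Then $p_l\le n/15$, so $|P_l|\ge7n/15$.

For $k<l$ in the block we have $P_l\subset P_k$ and $P_l\in\mathcal L_{l-1}$. The latter implies $c(P_l)<\lambda^{l-1}|P_l|$. Lemma 3.1(c) gives
$$\tfrac n2\Delta_k\ge\lambda^k|P_l|-c(P_l)\ge\tfrac{7n}{15}(\lambda^k-\lambda^{l-1}),$$
that is,
$$\lambda^{k+1}-\lambda^{l-1}\le\tfrac1{15}(\lambda^k-\lambda^{l-1}).$$
At the start of the block this difference is at most $t$. By (1), a step $k\le l-3$ of positive defect has $\lambda^k-\lambda^{l-1}\ge2t/n^2$. Such steps therefore occur only among the first $O(\log n)$ steps of the block. Apart from these and the steps $l-2,l-1,l$, the block consists of at most two runs of defect zero. □

**Proof of Theorem 3.1.** In the integer case all $\lambda^k$ lie in $[2/n,W]$, which is covered by $O(n\log(nW))$ windows. Lemmas 3.3 and 3.4 give the stated bound.

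In the general case we use that cut values occur on at most $n-1$ scales, a fact familiar from Gomory–Hu trees [8]. Symmetry and submodularity imply
$$c(A\triangle B)\le c(A\setminus B)+c(B\setminus A)\le c(A)+c(B).$$
Regard subsets of $V$ as vectors over $\mathbb F_2$. For $j=1,\dots,n-1$, let $B_j$ minimize $c$ outside the span of $V,B_1,\dots,B_{j-1}$. The values $c(B_j)$ are nondecreasing.

For proper $S$, let $j$ be the least index such that $S$ lies in the span of $V,B_1,\dots,B_j$. Then $c(B_j)\le c(S)\le n\,c(B_j)$, and so
$$\mathrm{RCC}(S)\in I_j:=[c(B_j)/n,\ n\,c(B_j)].$$

The union of the $I_j$ is covered by $O(n^2\log n)$ windows, each containing $O(n\log n)$ steps. If a step has $\lambda^k$ outside this union, Lemma 3.1(b) gives $\lambda^{k+1}\le\max I_j<\lambda^k$ for some $j$. This happens at most once for each $j$. The total is $O(n^3\log^2n)$, and Lemma 3.1 shows that the output is an eigenvector. □

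### 3.2 Proof of the lower bound

**Proof of Theorem 3.2.** Write $n=2s-1$ and $k^*=\lfloor s/10\rfloor$. Put $c_0=4s^2$, and for $k<k^*$ let
$$a_{k+1}=\lfloor c_k/s\rfloor+1,\qquad c_{k+1}=c_k-a_{k+1}.$$
The $a_j$ are nonincreasing and at most $5s$. Hence $c_k\ge3s^2$ and $a_j\ge3s$.

The graph has two hubs $A,B$ and satellites $1,\dots,k^*$. The *home* of an odd satellite is $A$, and that of an even satellite is $B$. The edges are as follows.

- Satellite $j$ is joined to its home with weight $5s$ and to the other hub with weight $5s+a_j$.
- The hubs are joined with weight $c_0-\sum_j(5s+a_j)\ge3s^2$.
- All other vertices are leaves, each joined to one hub with weight $c_0$. They are distributed so that the set $C_0$ consisting of $A$, its leaves and the odd satellites has $s$ elements.

Let $C_k$ arise from $C_0$ by switching the sides of satellites $1,\dots,k$. Then $c(C_k)=c_k$, the two sides have sizes $s$ and $s-1$, and satellite $k+1$ lies on the larger side.

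Suppose that $k<k^*$ and that $C_k$ is the only level set of $f^k$. Then $\lambda^k\le5s$ and
$$\lambda^kv^k=c_k\big(\mathbf 1_{C_k}/|C_k|-\mathbf 1_{\overline{C_k}}/|\overline{C_k}|\big).$$
We determine the sets $S$ with $c(S)<\lambda^kv^k(S)$. Such a set cuts no leaf edge, since $\lambda^kv^k(S)\le c_0$. It separates the hubs, since otherwise one side consists of satellites and $c(S)\ge10s\,b(S)$. It contains $A$, since otherwise it consists of $B$, the leaves of $B$ and some satellites, and $v^k(S)<0$.

So $S$ arises from $C_k$ by switching satellites, and $c(S)-\lambda^kv^k(S)$ is a sum of one term for each switched satellite $j$:

- for $j=k+1$ the term is $c_k/s-a_{k+1}\in[-1,0)$;
- for $j\le k$ it is at least $a_j\ge1$;
- for $j\ge k+2$ it is at least $c_k/s-a_j\ge a_{k+1}/s-1\ge1$.

The sum is negative exactly for $S=C_{k+1}$. By Lemma 3.1 the algorithm does not stop, and $C_{k+1}$ is the only level set of $f^{k+1}$. Starting from $f^0=\mathbf 1_{C_0}-\mathbf 1$, it makes at least $k^*\ge\lfloor n/20\rfloor$ steps. □

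**Exact implementation.** On a graph, the vector $x$ in the proof of Lemma 3.1 solves a total variation denoising problem. It can be computed exactly from $O(n)$ minimum cuts [12, 2], and it need not be normalized. Given $v^k$ and $\mathcal L_k$, the equations $x(S)=\lambda^kv^k(S)-c(S)$ for $S\in\mathcal L_k$ and $x(V)=0$ determine $x$ as an affine function of $\lambda^k$. So $\lambda^{k+1}$ is a linear fractional function of $\lambda^k$ whose coefficients have size polynomial in the input, and bit lengths grow only additively. Algorithm 1 is therefore strongly polynomial. Theorem 3.1 does not cover inexact solutions of the inner problem.

## 4 1-spectral clustering in almost-linear time

From now on $c$ is the cut function of a connected graph with $m$ edges. In this section the edge weights are positive integers, and so are the vertex weights $\mu_i$. Let $W$ be the sum of all edge and vertex weights. The eigenproblem is
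$$0\in\partial R(f)-\lambda\,\mathrm{diag}(\mu)\,\mathrm{sign}(f).$$
Put $r(S)=c(S)/\mu(S)$. The Cheeger cut of a partition $(C_1,C_2)$ is $\Phi=\max\{r(C_1),r(C_2)\}$. Unit vertex weights give the ratio Cheeger cut, and degrees give the normalized one. An initial vector can be replaced by its best level set, so we take the input to be a partition.

Call $C$ *self-Cheeger* if $r(S)\ge r(C)$ for all nonempty $S\subset C$. Call a partition *stable* if both sides are self-Cheeger.

**Proposition 4.1.** *A partition $(C,\overline C)$ is stable if and only if*
$$c(S)\ge c(C)\left(\frac{\mu(S\cap C)}{\mu(C)}-\frac{\mu(S\setminus C)}{\mu(\overline C)}\right)\quad\text{for all }S\subset V.\tag{2}$$
*In that case, if $\mu(C)\le\mu(\overline C)$, then $\mathbf 1_C$ is an eigenvector with eigenvalue $\Phi=r(C)$.*

**Proof.** Inequality (2) for $S\subset C$ and for $S\supset C$ says that the two sides are self-Cheeger. Conversely, if they are, then
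$$c(S)\ge c(S\cap C)+c(S\cup C)-c(C)\ge r(C)\mu(S\cap C)+r(\overline C)\mu(\overline C\setminus S)-c(C),$$
which is (2).

Let $y_i=r(C)\mu_i$ on $C$ and $y_i=-r(\overline C)\mu_i$ on $\overline C$. Then (2) says $y\in K$. As $y(C)=c(C)$, we get $y\in\partial R(\mathbf 1_C)$. Since $r(\overline C)\le r(C)$, also $y\in r(C)\,\mathrm{diag}(\mu)\,\mathrm{sign}(\mathbf 1_C)$. □

The condition $y\in K$ is the stopping criterion of Lemma 3.1. So the stable partitions are exactly the cuts at which the IPM stops. They are also the cuts which the algorithm of Andersen and Lang [1] cannot improve with respect to its objective. Iterating that algorithm is no faster than the IPM on the graphs of Theorem 3.2, since there the improving set is unique at every step.

**Theorem 4.1.** *There is a randomized algorithm which, given any partition, returns a stable partition whose Cheeger cut is no larger. The output is always correct. With probability at least $1-1/W$ the algorithm uses $O(\log^8W)$ maximum flows in networks with $O(m)$ arcs and $O(\log W)$-bit capacities, and $O(m\log^{10}W)$ further operations.*

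We count real arithmetic, logarithms and Gaussian samples at unit cost. These only steer the choices of the algorithm, while all flows and the final test of stability are exact.

Maximum flows with polynomially bounded integer capacities can be computed in time $m^{1+o(1)}$ [5]. For $W=n^{O(1)}$ we thus obtain **an exact eigenvector in time $m^{1+o(1)}$, with eigenvalue at most the Cheeger cut of any given partition**. In particular, the guarantee of [9] that the result is at least as good as a given spectral cut is preserved.

### 4.1 Modification of the iteration

In Theorem 3.2, each step gains just enough to make the next small change profitable. We avoid this by making large changes in advance when they are nearly profitable.

Throughout, $j$ denotes the side other than $i$. For $0\le\psi\le1$, a *$\psi$-move from side $i$* replaces $C_i$ by a nonempty $S\subset C_i$ and adds $T=C_i\setminus S$ to $C_j$, subject to
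$$c(S)\le r(C_i)\big(\mu(S)+\psi\min\{\mu(S),\mu(T)\}\big),\tag{3}$$
$$c(S)\le c(S')\quad\text{whenever }S\subset S'\subset C_i.\tag{4}$$

We use two kinds of moves. **Shrink$(i)$** does nothing if $C_i$ is self-Cheeger. Otherwise it replaces $C_i$ by a subset minimizing $r$, which is a $0$-move. This is the procedure of Lang and Rao [16]. By binary search it needs $O(\log W)$ minimum cuts, and it also provides a test of stability.

The second kind is given by the next lemma, proved in Section 4.3.

**Lemma 4.1.** *For every fixed $\gamma$ there are an integer $L=O(\log^2W)$ and a randomized procedure* **Probe$(i,\psi,\delta)$** *with the following properties. Let $C=C_i$ be self-Cheeger, $a=r(C)$, $0<\psi\le1$ and $\delta>0$. The procedure either makes a $\psi$-move from side $i$ with $\mu(T)\ge\delta$, or does nothing. With probability at most $W^{-\gamma}$ it errs, meaning that it does nothing although the following statement is false:*
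$$c(C)-c(C\setminus T)\le a(1-\psi/L)\mu(T)+a\psi\delta\quad\text{for all }T\subset C\text{ with }\mu(T)\le\tfrac12\mu(C).\tag{5}$$
*It uses $O(L)$ maximum flows and $O(m\log^4W)$ further operations.*

Let $\Lambda$ be the Cheeger cut of the input. The *slack* of side $i$ is $u_i=\log(\Lambda/r(C_i))$, and we must keep both slacks nonnegative. Put $\kappa=1/(120L^2)$.

> **Algorithm 2** (Computing a stable partition).
> 1. If the partition is stable, return it. Otherwise shrink a side which is not self-Cheeger.
> 2. *Start an epoch.* Let $\sigma_i$ be the largest power of two not exceeding $\min\{u_i,1\}/20$. Let $M=\min_i\mu(C_i)$ and $\theta=1/16$. The numbers $\sigma_1,\sigma_2,M$ stay fixed during the epoch.
> 3. *Perform a round.* If the partition is stable, return it. Otherwise, for $i=1,2$, call Shrink$(i)$ and then Probe$(i,\theta\sigma_i,\kappa\theta\sigma_jM)$.
> 4. If $H=u_1/\sigma_1+u_2/\sigma_2$ grew by less than $\kappa\theta/4$ in this round, call the round *quiet* and replace $\theta$ by $\theta/(4L)$. Go to 3.
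>
> As soon as a move takes some $u_i$ further than $\sigma_i$ from its value at the start of the epoch, interrupt the round and go to 2.

The move which ends an epoch is called *final*. The other moves of the epoch are *regular*.

### 4.2 Quality guarantee and number of rounds

We write $\Delta$ for the change caused by one move. Since $u_j-u_i=\log(\mu(C_j)/\mu(C_i))$, a $\psi$-move from side $i$ satisfies
$$\Delta u_i\ge-\psi\min\Big\{1,\frac{\mu(T)}{\mu(S)}\Big\},\qquad\Delta u_j=\Delta u_i+\eta\ge0,\tag{6}$$
where
$$\eta=\int_0^{\mu(T)}\Big(\frac1{\mu(C_i)-t}+\frac1{\mu(C_j)+t}\Big)dt .$$
The first inequality follows from (3). The last one holds because, by (4), the cut does not increase.

All values of $r$ on proper sets lie in $[1/W,W]$, and distinct values have logarithms at least $W^{-2}$ apart. So a nontrivial Shrink raises both slacks by at least $W^{-2}$. In particular, the first epoch starts with $u_1,u_2\ge W^{-2}$.

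**Lemma 4.2.** *For a regular move from side $i$ put $\tau=\mu(T)/(\sigma_jM)$. Then*
$$\eta/\sigma_j\le3\tau,\qquad\Delta H\ge\tau/3,\qquad-\tfrac1{50}\Delta H\le\Delta u_h/\sigma_h\le2\Delta H\quad(h=1,2).\tag{7}$$
*Before the final move of an epoch, both sides always have weight at least $0.9M$, and the regular moves from either side transfer total weight at most $0.3M$. The slacks stay positive, and there are $O(\log W)$ epochs.*

**Proof.** Before the final move, $\log(\mu(C_1)/\mu(C_2))$ stays within $\sigma_1+\sigma_2\le0.1$ of its value at the start of the epoch. So the lighter side has weight between $0.9M$ and $1.11M$. For a regular move this gives $\tau/2\le\eta/\sigma_j\le3\tau$ and, by (6), $\Delta u_i\ge-2\theta\sigma_i\sigma_j\tau$. Therefore
$$\Delta u_i/\sigma_i\ge-\tau/160,\qquad\Delta u_j/\sigma_j\ge\tau/2-\tau/160,$$
and (7) follows.

The regular moves of an epoch raise $H$ by at most 2. Hence $\sum\tau\le6$, and the weight transferred from side $i$ is at most $6\sigma_jM\le0.3M$.

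By (7), the regular moves lower $u_h$ by at most $\sigma_h/25$ in total. By (6), the final move lowers it by at most $\sigma_h/16$. So $u_h$ never falls more than $\sigma_h/8$ below its value at the start of the epoch, and it stays positive. It also follows that the epoch ends with one slack $u_h$ having *risen* by more than $\sigma_h$.

Let $G(u)=\int_1^udt/\min\{t,1\}$. At the start of the epoch, $\frac1{40}<\sigma_h/\min\{u_h,1\}\le\frac1{20}$. So a completed epoch raises $G(u_1)+G(u_2)$ by at least $\frac1{41}-\frac1{159}>\frac1{60}$. This sum starts at no less than $-4\log W$ and never exceeds $4\log W$. □

The next lemma allows us to use the certificate (5) after the partition has changed.

**Lemma 4.3.** *Let side $i$ equal $C$ at some moment, and consider any subsequent sequence of moves from both sides. Suppose the moves from side $i$ transfer the sets $T_1,\dots,T_s$ and decrease the cut by $d_1,\dots,d_s$. Then*
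$$\sum_ld_l\le c(C)-c\Big(C\setminus\bigcup_lT_l\Big).$$

**Proof.** We use induction on the length of the sequence, removing its first move. If that move is from side $i$, both sides of the inequality change by $d_1$.

Otherwise the first move adds a set $B$ to $C$. Let $U=\bigcup_lT_l$. Submodularity and then (4), applied to the other side, give
$$c\big((C\cup B)\setminus U\big)+c(C)\ge c(C\setminus U)+c\big(C\cup(B\setminus U)\big)\ge c(C\setminus U)+c(C\cup B).$$
So $c(C)-c(C\setminus U)\ge c(C\cup B)-c((C\cup B)\setminus U)$, and the induction hypothesis applies to $C\cup B$. □

The certificate of one side remains useful only while the ratio of that side does not fall much. That ratio falls when the other side gives up weight, which in turn is limited by the other certificate. The following induction shows that the two certificates keep each other in force.

**Lemma 4.4.** *Suppose a round with parameter $\theta$ is quiet and its two probes do not err. Then all later regular moves of the epoch together raise $H$ by at most $14\kappa L\theta$.*

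**Proof.** A probe that makes a move has $\tau\ge\kappa\theta$ and raises $H$ by at least $\kappa\theta/3$. So both probes of the quiet round did nothing, and (5) held for each side when it was probed.

Put $\varphi=\theta/L$. We prove the bound for each initial segment of the later regular moves, by induction on its length. By the induction hypothesis, before each move of the segment $H$ has grown by at most $15\kappa L\theta=\varphi/8$ since the start of the quiet round. By (7), $u_i$ has then grown by at most $\varphi\sigma_i/4$ since side $i$ was probed in that round.

Fix $i$. Let $C$ be side $i$ at the time of that probe, and let $a=r(C)$. The quiet round contains no move from side $i$ after the probe. For the moves from side $i$ in the segment, let $T_l$ be the transferred set, $S_l$ the remaining set, $d_l$ the decrease of the cut, and $r_l$ the ratio of side $i$ before the move.

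We have $r_l\ge a(1-\varphi\sigma_i/4)$. Since $\theta$ was divided by $4L$, these moves satisfy (3) with $\psi=\varphi\sigma_i/4$. Hence
$$d_l\ge r_l(1-\varphi\sigma_i/4)\mu(T_l)\ge a(1-\varphi\sigma_i/2)\mu(T_l).$$
Thus the numbers $\pi_l=d_l-a(1-\varphi\sigma_i)\mu(T_l)$ satisfy
$$\pi_l\ge\tfrac12a\varphi\sigma_i\,\mu(T_l)\ge0.\tag{8}$$

The set $T=C\cap\bigcup_lT_l$ has $\mu(T)\le\sum_l\mu(T_l)\le0.3M\le\mu(C)/2$. Lemma 4.3 and (5), with the parameters $\psi=\theta\sigma_i$ and $\delta=\kappa\theta\sigma_jM$ of the probe, give
$$\sum_l\pi_l\le a\kappa\theta^2\sigma_i\sigma_jM.\tag{9}$$
Combining (8) and (9) yields $\sum_l\tau_l\le2\kappa L\theta$.

Next, $c(S_l)=r(S_l)\mu(S_l)\ge a\exp(-0.1)\cdot0.9M\ge aM/2$. Therefore the $l$-th move has
$$\Delta u_i=\log\frac{r_l\mu(S_l)}{c(S_l)}\le\frac{d_l-r_l\mu(T_l)}{c(S_l)}\le\frac{2\pi_l}{aM}.$$
By (9), these changes sum to at most $2\kappa\theta^2\sigma_i\sigma_j$. Since $\Delta H=(\sigma_i^{-1}+\sigma_j^{-1})\Delta u_i+\eta/\sigma_j$, the moves from side $i$ raise $H$ by at most
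$$2\kappa\theta^2(\sigma_i+\sigma_j)+6\kappa L\theta\le7\kappa L\theta .$$
Adding the bounds for the two sides completes the induction. □

**Proof of Theorem 4.1.** The output is stable, and by Lemma 4.2 its Cheeger cut is at most $\Lambda$.

A completed round starts from an unstable partition, so it contains a nontrivial Shrink or a probe that makes a move. It is therefore not quiet if $\theta\le W^{-2}$. Hence $\theta$ takes $O(\log W)$ values in each epoch. A completed round which is not quiet raises $H$ by at least $\kappa\theta/4$, and $H$ grows by at most 2 before the final move. So the algorithm always terminates, and the first value of $\theta$ is used for $O(1/\kappa)=O(L^2)$ rounds.

Suppose no probe errs. After a quiet round with parameter $\theta$, Lemma 4.4 shows that the next value $\theta/(4L)$ is used for at most
$$\frac{14\kappa L\theta}{\kappa\theta/(16L)}+1=224L^2+1$$
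rounds. In total there are $O(L^2\log^2W)=O(\log^6W)$ rounds. For a sufficiently large constant $\gamma$, the probability of an error within that many rounds is at most $1/W$.

Each round costs $O(\log^2W)$ maximum flows and $O(m\log^4W)$ further operations. Finally, $\min\{u_i,1\}$ loses at most a constant factor per epoch. So $1/\sigma_i$ and $1/\theta$ are integers bounded by $W^{O(1)}$, and all capacities used below have $O(\log W)$ bits after scaling. □

### 4.3 Solution of the inner problem

Nearly profitable moves are sparse directed cuts in a residual network. We search for them with the cut-matching game of Khandekar, Rao and Vazirani [15]. Versions for directed graphs and for vertex weights appear in [19, 17]. We include the argument because we need the additive form (5).

**Proof of Lemma 4.1.** As $a\mu(S)\le c(S)$ for all $S\subset C$, there is an antisymmetric flow $\nu$ with $|\nu_{kl}|\le w_{kl}$ and net outflow $a\mu_k$ at each $k\in C$. Its total value is $c(C)$, so it saturates all edges leaving $C$. Hence, for $S\subset C$,
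$$e(S):=c(S)-a\mu(S)=\sum_{k\in S,\ l\in C\setminus S}(w_{kl}-\nu_{kl}).$$
Consider the directed network on $C$ with capacities $2(w_{kl}-\nu_{kl})/(a\psi)$. Below, norms and inner products of functions on $C$ are weighted by $\mu$, and $E$ is the space of functions with $\mu$-mean zero.

*The procedure.* We perform up to $J$ iterations and maintain a product $\Pi=A_t\cdots A_1$ of averaging operators, initially the identity.

In each iteration, draw a standard Gaussian vector $\xi\in E$ and compute $z=\Pi\xi$. Let $\bar z$ be a $\mu$-median of $z$. Split $\mu=\mu^++\mu^-$ on $C$ into nonnegative parts of equal mass, supported on $\{z\ge\bar z\}$ and $\{z\le\bar z\}$. Compute a maximum flow from supplies $\mu^+$ to demands $\mu^-$, and separately one from $\mu^-$ to $\mu^+$.

Suppose one of the flows leaves at least $2\delta$ unrouted. Its minimum cut is a set $S_0\subset C$ with
$$2\delta+\frac{2e(S_0)}{a\psi}\le|\mu^+(S_0)-\mu^-(S_0)|\le\min\{\mu(S_0),\mu(C\setminus S_0)\}.$$
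Let $S$ minimize $c$ subject to $S_0\subset S\subset C$, so that (4) holds. We have
$$0\le e(S)\le e(S_0)-a\mu(S\setminus S_0).$$
Thus $\mu(S\setminus S_0)\le\mu(C\setminus S_0)/2$, and $T=C\setminus S$ has $\mu(T)\ge\mu(C\setminus S_0)/2\ge\delta$. Moreover $e(S)\le a\psi\min\{\mu(S),\mu(T)\}$, which is (3). We make this move and stop.

Otherwise decompose both flows into paths, and pair unrouted supply with unmet demand greedily. Let $X_{kl}$ be the total amount paired from $k$ to $l$ in the two problems. The matrix $X$ has $O(m)$ nonzero entries and is found in time $O(m\log m)$ with dynamic trees [23]. Its row and column sums are $\mu$, and
$$X(S,C\setminus S)\le4\Big(\frac{e(S)}{a\psi}+\delta\Big)\quad\text{for all }S\subset C.\tag{10}$$
The next factor of $\Pi$ is
$$(Af)_k=\frac12f_k+\frac1{2\mu_k}\sum_lX_{kl}f_l .$$
It preserves constants and $\mu$-means, and it does not increase the $L^1(\mu)$ norm. If all $J$ iterations pass without a move, we do nothing.

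*Mixing.* Write $(\Pi\xi)_k=\langle\zeta_k,\xi\rangle$ with $\zeta_k\in E$, and let $\Psi=\sum_k\mu_k\|\zeta_k\|^2$. This is the squared Hilbert–Schmidt norm of $\Pi$ on $E$, and initially $\Psi\le n$. By convexity and the parallelogram law, an iteration lowers $\Psi$ by at least
$$\tfrac14\sum_{k,l}X_{kl}\|\zeta_k-\zeta_l\|^2.$$
Since $X$ pairs vertices on opposite sides of $\bar z$, and $z\in E$,
$$\sum_{k,l}X_{kl}(z_k-z_l)^2\ge2\|z-\bar z\mathbf 1\|^2\ge2\|z\|^2 .$$

We have $\mathbb E\|z\|^2=\Psi$ and $\mathbb E\|z\|^4\le3\Psi^2$. By the Paley–Zygmund inequality, $\|z\|^2\ge\Psi/2$ with probability at least $1/12$. With $\beta=2\log(24n^2)$, the Gaussian tail bound gives $(z_k-z_l)^2\le\beta\|\zeta_k-\zeta_l\|^2$ for all $k,l$, except with probability at most $1/24$.

So with probability at least $1/24$ the iteration either makes a move or lowers $\Psi$ by at least $\Psi/(4\beta)$. Set $\Psi=0$ once a move is made. After $J$ iterations,
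$$\mathbb E\Psi\le n\exp\big(-J/(96\beta)\big).$$
For a suitable $J=O(\log^2W)$, the probability of doing nothing while $\Psi>1/4$ is at most $W^{-\gamma}$.

*The certificate.* Suppose no move is made and $\Psi\le1/4$, so that $\Pi$ has norm at most $1/2$ on $E$. Let $T\subset C$ with $\mu(T)\le\mu(C)/2$, and put $S=C\setminus T$ and $f=\mathbf 1_T-\frac{\mu(T)}{\mu(C)}\mathbf 1$. Then
$$\frac{\mu(T)}4\le\frac{\|f\|^2}2\le\langle f,f-\Pi f\rangle\le\|\mathbf 1_T-\Pi\mathbf 1_T\|_1\le\sum_{t=1}^J\|\mathbf 1_T-A_t\mathbf 1_T\|_1 .$$
The last inequality uses $I-\Pi=\sum_tA_J\cdots A_{t+1}(I-A_t)$.

Each summand equals $X(S,T)$ for the matrix $X$ of that iteration. With $L=16J$, inequality (10) gives $e(S)\ge a\psi(\mu(T)/L-\delta)$. As $c(C)-c(S)=a\mu(T)-e(S)$, this is (5).

The procedure uses at most $2J+2$ flow computations. The remaining work is $O(J^2m+Jm\log m)$. □

## 5 Eigenvectors and local minimizers

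As noted in [9], the eigenvalue equation is a necessary condition for a critical point, but it need not be sufficient. One may therefore ask for a local minimizer of $F$ instead of an eigenvector. Local minimizers are governed by comparisons between nested cuts; see Bresson, Laurent, Uminsky and von Brecht [3]. We use this to show that they are hard to find, even with no requirement on their value.

**Theorem 5.1.** *Unless P = NP, no polynomial-time algorithm finds a local minimizer of $F$ on every connected graph with rational edge weights.*

**Proof.** Computing $h=\min_S\mathrm{RCC}(S)$ for an unweighted connected graph $G$ with $n$ vertices and $m$ edges is NP-hard [20, 14]. There are polynomially many candidate values, and any two differ by at least $4/n^2$. So it suffices to decide whether $h<\tau$ for a given rational $\tau>0$, with polynomially bounded numerator and denominator, such that $|h-\tau|\ge2/n^2$.

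Let $q=mn^2$ and $n'=nq+1$. Multiply the edge weights of $G$ by $q$. Attach $q-1$ leaves to every vertex, with edge weight $n'(\tau+1)$. Attach one more vertex $z$ to vertex 1, with edge weight $\tau$. The cuts of the new graph are of three types.

- The cut separating only $z$ has ratio $\tau$.
- A cut containing one of the heavy leaf edges has ratio at least $\tau+1$.
- Every other cut induces a proper set $S$ of $G$ and has ratio at least $(1-1/q)\mathrm{RCC}_G(S)$. If $z$ lies with vertex 1, the ratio is at most $\mathrm{RCC}_G(S)$.

Hence, if $h<\tau$, some cut has ratio at most $\tau-2/n^2$. If $h>\tau$, all cuts other than that of $z$ have ratio at least $\tau+1/n^2$.

Now add $\varepsilon^k$ to the weight of the $k$-th edge. Distinct cuts of a connected graph have distinct edge sets. So for distinct cuts, $c(S)b(S')-c(S')b(S)$ is a nonzero polynomial in $\varepsilon$, whose coefficients have polynomially bounded numerators and denominators. A sufficiently small inverse-polynomial $\varepsilon$ therefore makes all cut ratios distinct and preserves the comparison above. Thus the cut of $z$ is optimal if and only if $h>\tau$.

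Let $f$ be a local minimizer of $F$ on this graph. It has only one level set, since otherwise adding a small multiple of the indicator of its best level set would decrease $F$. So, up to an additive constant and positive scaling, $f=\mathbf 1_C$. For proper $S$ with $S\subset C$ or $S\supset C$, and $t>0$,
$$F(\mathbf 1_C+t\mathbf 1_S)=\frac{c(C)+t\,c(S)}{b(C)+t\,b(S)}.$$
Local minimality gives $\mathrm{RCC}(C)\le \mathrm{RCC}(S)$ for all such $S$.

If $C$ defines the cut of $z$, then every cut has a side comparable with $C$, so this cut is optimal. If not, then one of $\{z\}$ and $\overline{\{z\}}$ is comparable with $C$, so $C$ is strictly better than the cut of $z$. Any local minimizer therefore decides whether $h<\tau$. □

Theorem 3.1 concerns unit vertex weights, the case treated in [9]. For general vertex weights, Theorem 4.1 solves the eigenproblem efficiently, but we do not know whether the unmodified IPM is polynomial there.

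## References

[1] R. Andersen and K. Lang. An algorithm for improving graph partitions. *SODA*, 2008.

[2] F. Bach. Learning with submodular functions: a convex optimization perspective. *Found. Trends Mach. Learn.* 6, 2013.

[3] X. Bresson, T. Laurent, D. Uminsky and J. von Brecht. Convergence and energy landscape for Cheeger cut clustering. *NIPS*, 2012.

[4] K. C. Chang, S. Shao and D. Zhang. The 1-Laplacian Cheeger cut: theory and algorithms. *J. Comput. Math.* 33, 2015.

[5] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. *FOCS*, 2022.

[6] K. Fountoulakis, M. Liu, D. F. Gleich and M. W. Mahoney. Flow-based algorithms for improving clusters: a unifying framework, software, and performance. arXiv:2004.09608.

[7] M. X. Goemans, S. Gupta and P. Jaillet. Discrete Newton's algorithm for parametric submodular function minimization. *IPCO*, 2017.

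[8] R. E. Gomory and T. C. Hu. Multi-terminal network flows. *J. SIAM* 9, 1961.

[9] M. Hein and T. Bühler. An inverse power method for nonlinear eigenproblems with applications in 1-spectral clustering and sparse PCA. *NIPS*, 2010. arXiv:1012.0774.

[10] M. Hein and S. Setzer. Beyond spectral clustering: tight relaxations of balanced graph cuts. *NIPS*, 2011.

[11] M. Hein, S. Setzer, L. Jost and S. S. Rangapuram. The total variation on hypergraphs: learning on hypergraphs revisited. *NIPS*, 2013.

[12] D. S. Hochbaum. An efficient algorithm for image segmentation, Markov random fields and related problems. *J. ACM* 48, 2001.

[13] L. Jost, S. Setzer and M. Hein. Nonlinear eigenproblems in data analysis: balanced graph cuts and the RatioDCA-Prox. arXiv:1312.5192.

[14] V. Kaibel. On the expansion of graphs of 0/1-polytopes. In *The Sharpest Cut*, SIAM, 2004.

[15] R. Khandekar, S. Rao and U. Vazirani. Graph partitioning using single commodity flows. *J. ACM* 56, 2009.

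[16] K. Lang and S. Rao. A flow-based method for improving the expansion or conductance of graph cuts. *IPCO*, 2004.

[17] L. C. Lau, K. C. Tung and R. Wang. Fast algorithms for directed graph partitioning using flows and reweighted eigenvalues. *SODA*, 2024.

[18] J. Laubmann, M. Friedrich and D. Tenbrinck. A dual-norm power method for nonlinear eigenproblems and an application to submodular set functions. arXiv:2612.11375.

[19] A. Louis. Cut-matching games on directed graphs. arXiv:1010.1047.

[20] B. Mohar. Isoperimetric numbers of graphs. *J. Combin. Theory Ser. B* 47, 1989.

[21] T. Radzik. Newton's method for fractional combinatorial optimization. *FOCS*, 1992.

[22] S. Shao and C. Yang. A simple inverse power method for balanced graph cut. arXiv:2405.18705.

[23] D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *J. Comput. System Sci.* 26, 1983.

[24] A. Szlam and X. Bresson. Total variation and Cheeger cuts. *ICML*, 2010.
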